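# From Stochastic Mixability to Learned Learning Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A generalized Bayesian posterior concentrates at a fast rate when its learning rate lies below the stochastic mixability constant of the problem, and it can be inconsistent otherwise. That constant depends on the unknown distribution. The SafeBayes algorithm learns the rate from the data, but its guarantee requires bounded excess losses and concerns a time average of posteriors. Grünwald and Mehta left open whether the algorithm works for unbounded losses. We settle this question. Under their witness condition, the averaged SafeBayes posterior attains their oracle rates in expectation, up to a $\log\log n$ term in the complexity. It does not attain them with exponential confidence, and without averaging it can be inconsistent even for bounded losses. We then give a new selection rule under which the full-sample posterior itself attains the oracle rate with exponential confidence. It requires a light upper tail only near the risk minimizer, and it knows neither the scale of that tail nor the mixability constant. A converse shows that no method can adapt under stochastic mixability alone. The proofs build on Mehta and Williamson's combination of the general moment problem with the Cramér–Chernoff method.

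## 1 Introduction

Tempered likelihoods have entered learning theory by several routes. They are the weights of Vovk's (1990) aggregating algorithm, the Gibbs estimators of PAC-Bayesian analysis (Zhang, 2006; Catoni, 2007), and a remedy for the inconsistency of Bayesian inference under a wrong model (Grünwald and Langford, 2007; Grünwald and van Ommen, 2017). We take up the last of these uses. The remedy replaces the likelihood by its $\eta$-th power, which leaves the problem of choosing the learning rate $\eta$.

Stochastic mixability (van Erven et al., 2012), also called the central condition (van Erven et al., 2015), identifies rates that are small enough. However, it is a property of the unknown distribution. Grünwald (2012) therefore proposed SafeBayes, which picks the rate whose posteriors predicted best sequentially. He proved that the time average of the selected posteriors converges at adaptive rates when the excess losses are bounded.

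The main applications, such as linear and generalized linear regression, have unbounded losses and use the final posterior (Grünwald and van Ommen, 2017; de Heide et al., 2020). Grünwald and Mehta (2020) developed the theory for unbounded losses with a *known* rate. They expected SafeBayes to work in their setting too, and listed a proof as an open task.

We approach this problem with the method of Mehta and Williamson (2014). They read stochastic mixability as a moment constraint on the excess loss and control a further moment by a dual certificate. They then apply the Cramér–Chernoff bound at *half* the mixability constant, one hypothesis at a time. Their subject is empirical risk minimization, which has no learning rate: the constant appears only in the analysis. A rule for choosing $\eta$ needs the same property.

The answer for SafeBayes has a positive and a negative part. Theorem 5 proves the expected guarantee for the averaged posterior, including for polynomial tails. Theorems 9 and 10 show that this guarantee extends neither to the final posterior nor to exponential confidence. Theorem 6 obtains both extensions, under a local exponential tail condition, for a new rule that we call *tail validation*.

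The closest earlier results on a final posterior with a learned rate use relative PAC-Bayesian bounds (Audibert, 2004; Catoni, 2007; Alquier, 2008). These methods compare explicit bounds, so they need to know the range of the loss or the bias incurred by truncating it. Syring and Martin (2023) treat subexponential losses with rates that are assumed to be small enough. The methods compared by Wu and Martin (2023), other than SafeBayes, aim at calibrating uncertainty.

**Contributions.** We determine in which senses SafeBayes works for unbounded losses. We give what is, to our knowledge, the first adaptive contraction theorem for the full-sample generalized posterior that requires no knowledge of the range or tail scale of the loss. We also prove that learning the rate requires a condition on the upper tail, although using a known rate does not.

Section 2 sets out the problem and the Cramér–Chernoff step, and Section 3 treats two moment problems. Section 4 contains the positive results and Section 5 the converses. Section 6 derives intermediate rates, and Section 7 discusses what remains open. The longer proofs are in the appendices.

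## 2 Stochastic mixability, Cramér–Chernoff, and SafeBayes

### 2.1 The setting

Let $Z_1,\dots,Z_n$ be iid with law $P$, and let $\ell_f(z)$ be a real-valued, jointly measurable loss indexed by $f\in\mathcal F$. Fix a risk minimizer $f^*$ and write
$$L_f=\ell_f-\ell_{f^*},\qquad R(f)=\mathsf E L_f\in[0,\infty].$$
A function on $\mathcal F$ extends to distributions by averaging, so that $R(\rho)=\int R\,d\rho$.

Given a prior $\Pi$ and a rate $\zeta>0$, the generalized posteriors and their time average are
$$\rho_t^\zeta(df)\propto \exp\Bigl(-\zeta\sum_{i=1}^t\ell_f(Z_i)\Bigr)\Pi(df),\qquad \bar\rho^{\,\zeta}=\frac1n\sum_{t=0}^{n-1}\rho_t^\zeta .$$
The rate is chosen from a grid $\Lambda$ of $N$ values, for which we assume that the normalizing constants are almost surely finite. The *dyadic grid* $\{2^{-j}:0\le j\le\lceil\log_2n\rceil\}$ has $\log N=O(\log\log n)$.

### 2.2 Stochastic mixability

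We call $\eta>0$ *admissible with slack $\varepsilon$* if there is a real-valued reference loss $g$ such that $X_f:=\ell_f-g$ satisfies
$$\mathsf E e^{-2\eta X_f}\le1\quad\text{for all }f\in\mathcal F,\qquad \mathsf E X_{f^*}=\varepsilon<\infty. \tag{1}$$
Jensen's inequality gives $\varepsilon\ge0$, and $\mathsf EX_f=R(f)+\varepsilon$. The learner knows none of $\eta$, $g$ and $\varepsilon$.

With $g=\ell_{f^*}$, condition (1) is $2\eta$-stochastic mixability. With $g=\ell_{f^*}-\varepsilon$, it is the central condition up to $\varepsilon$ of van Erven et al. (2015). The weaker pseudoprobability convexity condition used by Grünwald and Mehta (2020) corresponds to taking for $g$ their generalized reversed information projection.

At half the mixability constant we obtain the Hellinger-type risk
$$H(f):=1-\mathsf Ee^{-\eta X_f}\in[0,1),\qquad H(f)\le\eta\,\mathsf EX_f .$$

### 2.3 Two conditions on the upper tail

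Condition (1) controls only the lower tail of $X_f$. The *$(u,c)$-witness condition* of Grünwald and Mehta (2020), with $u>0$ and $c\in(0,1]$, is
$$\mathsf E\bigl[L_f\mathbf 1\{L_f\le u\}\bigr]\ge cR(f)\quad\text{for all }f\in\mathcal F. \tag{2}$$
It allows polynomial tails. For example, $\mathsf EL_f^2\le BR(f)<\infty$ implies (2) with $u=2B$ and $c=1/2$.

We say that an admissible $\eta$ satisfies the *overflow condition at level* $h_0\in(0,\infty]$ if
$$\mathsf E\bigl(e^{\eta X_f}-e\bigr)_+\le H(f)+\frac1n\quad\text{whenever }H(f)\le h_0 . \tag{3}$$
This requires an exponential moment, but only of hypotheses with small $H$. Unlike (2), it allows $R$ to be unbounded on $\mathcal F$.

### 2.4 Cramér–Chernoff

For a fixed $f$, a sample size $m$ and any real $s$, Markov's inequality gives
$$\Pr\Bigl\{\eta\sum_{t=1}^mX_f(Z_t)\le s\Bigr\}\le e^{s}(1-H(f))^m\le e^{s-mH(f)} . \tag{4}$$
Define the information complexity
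$$G:=-\log\int\exp\Bigl(-\eta\sum_{t=1}^nX_f(Z_t)\Bigr)\Pi(df).$$
By Jensen's inequality, $e^{nH(\rho_n^\eta)-G}$ is at most $\int e^{nH(f)-\eta\sum_tX_f(Z_t)}\,\Pi(df)$, which has mean at most one. This yields a version of Zhang's (2006) bound for a known rate:
$$n\,\mathsf EH(\rho_n^\eta)\le\mathsf EG,\qquad \Pr\bigl\{nH(\rho_n^\eta)>G+\log(1/\delta)\bigr\}\le\delta . \tag{5}$$
The variational formula for relative entropy gives
$$\frac{\mathsf EG}{\eta n}\le\varepsilon+\mathrm{Comp}(\eta),\qquad \mathrm{Comp}(\eta):=\inf_\rho\Bigl\{R(\rho)+\frac{\mathrm{KL}(\rho\|\Pi)}{\eta n}\Bigr\}. \tag{6}$$
These are the oracle bounds that a learned rate should match.

### 2.5 Analysis of SafeBayes

SafeBayes selects a rate $\hat\eta\in\Lambda$ minimizing $\sum_t\int\ell_f(Z_t)\,\rho_{t-1}^\zeta(df)$. Subtracting $\sum_t g(Z_t)$ does not change the minimizer, so $\hat\eta$ also minimizes
$$S(\zeta):=\sum_{t=1}^n\int X_f(Z_t)\,\rho_{t-1}^\zeta(df).$$
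By (1), this score is almost surely well defined in $(-\infty,\infty]$.

**Theorem 1 (Cramér–Chernoff Control on SafeBayes).** *If $\eta$ is admissible, then*
$$\mathsf E\exp\Bigl(nH(\bar\rho^{\,\hat\eta})-\eta\min_{\zeta\in\Lambda}S(\zeta)\Bigr)\le N .$$

*Proof.* Fix $\zeta$, which need not be admissible, and let $s_t$ be the $t$-th term of $S(\zeta)$. By Jensen's inequality,
$$\mathsf E\bigl[e^{-\eta s_t}\mid Z_1,\dots,Z_{t-1}\bigr]\le1-H(\rho_{t-1}^\zeta)\le e^{-H(\rho_{t-1}^\zeta)} .$$
Iterating shows that $\exp(nH(\bar\rho^{\,\zeta})-\eta S(\zeta))$ has mean at most one. The variable in the statement is at most the sum of these $N$ variables. ∎

It remains to relate $H$ to the risk and to the upper tail of the loss.

## 3 Two instances of the general moment problem

**The general moment problem.** For a function $\psi$, consider maximizing $\mathsf E\psi(X)$ over all laws on $\mathbb R$ subject to
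$$\mathsf Ee^{-2\eta X}\le1,\qquad \mathsf Ee^{-\eta X}=1-h . \tag{7}$$
This is a moment problem in the sense of Kemperman (1968). Its dual feasible points are quadratics in $y=e^{-\eta x}$ that lie above $\psi$ and have a nonnegative leading coefficient. We need only weak duality.

**Our certificates.** As in Mehta and Williamson (2014), we make the certificate tangent to $\psi$ at $x=0$. Suppose that $a,b\ge0$ and
$$\psi(x)\le a(1-y)+b(1-y)^2\quad\text{for all }x . \tag{8}$$
The constraints (7) imply $\mathsf E(1-e^{-\eta X})^2\le2h$. Hence $\mathsf E\psi(X)\le(a+2b)h$.

**Theorem 2 (Moment Bounds).** *If $X$ satisfies (7), then for every $V\ge0$,*
$$\mathsf E\min\{X,V\}\le\Bigl(\frac3\eta+2V\Bigr)h,\qquad \mathsf E\min\{e^{\eta X},e\}\le1+7h .$$

*Proof.* Put $w=\eta x$, so that $y=e^{-w}$. We use the identity
$$e^w-1=(1-y)+(1-y)^2/y . \tag{9}$$
For $w\le0$ it gives $w\le(1-y)+(1-y)^2$. For $w\ge0$,
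$$(1-y)+(1+w)(1-y)^2-w=(2-y)\bigl(1-(1+w)y\bigr)\ge0 .$$
Thus (8) holds on $x\le V$ for $\psi(x)=\min\{x,V\}$, with $a=1/\eta$ and $b=V+1/\eta$. Beyond $V$, the left side of (8) is constant and the right side increases. This proves the first bound.

For the second, take $\psi(x)=\min\{e^{\eta x},e\}-1$, $a=1$ and $b=e$. Identity (9) verifies (8) for $w\le1$, and monotonicity handles $w>1$. Finally, $1+2e<7$. ∎

The first bound is a one-sided form of Theorem 3 of Mehta and Williamson (2014). It is closely related to inequalities of Birgé and Massart (1998) and Grünwald and Mehta (2020). The next lemma applies it with an arbitrary reference loss.

**Lemma 3 (From $H$ to Risk).** *Let $\eta$ be admissible.*

(a) *Under (2), every $f$ satisfies $\eta R(f)\le\kappa H(f)$, where $\kappa:=(4+2\eta u)/c$.*

(b) *Under (3), every $f$ with $H(f)\le h_0$ satisfies*
$$\eta R(f)\le\log\mathsf Ee^{\eta X_f}\le8H(f)+1/n .$$

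*Proof.* For (a), write $X_f=L_f+X_{f^*}$ and put $v=1/(2\eta)$. Then
$$\min\{L_f,u\}+\min\{X_{f^*},v\}\le\min\{X_f,u+v\}.$$
The first term has mean at least $cR(f)$ by (2). The second is at least $v(1-e^{-2\eta X_{f^*}})$, which has nonnegative mean by (1). Theorem 2 bounds the mean of the right side by $(4/\eta+2u)H(f)$.

In (b), the first inequality follows from Jensen's inequality and $\varepsilon\ge0$. For the second, add (3) to the second bound of Theorem 2. ∎

Familiar tail assumptions imply the overflow condition. The proof is in Appendix C.

**Lemma 4 (Light Tails).** *An admissible $\eta$ satisfies (3) if each $f$ with $H(f)\le h_0$ has one of the following properties, for some $B>0$ and $M\ge1$:*

(a) *$X_f\le1/\eta$ almost surely;*

(b) *$\mathsf Ee^{X_f/B}\le M$ and $1/\eta\ge B\log(eMn)$;*

(c) *$\mathsf E|X_f|^p\le\frac{p!}2B^{p-1}\mathsf EX_f<\infty$ for all integers $p\ge2$, and $1/\eta\ge3B$.*

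## 4 Fast rates with a learned learning rate

### 4.1 The averaged SafeBayes posterior

The first result gives the positive answer to the question of Grünwald and Mehta.

**Theorem 5 (SafeBayes Oracle Inequality).** *Let $\eta\in\Lambda$ be admissible with slack $\varepsilon$, let (2) hold, and put $\kappa=(4+2\eta u)/c$. Then*
$$\mathsf ER(\bar\rho^{\,\hat\eta})\le\kappa\Bigl(\min_{\zeta\in\Lambda}\mathsf ER(\bar\rho^{\,\zeta})+\varepsilon+\frac{\log N}{\eta n}\Bigr)\le2\kappa^2\Bigl(\mathrm{Comp}(\eta)+\varepsilon+\frac{\log N}{\eta n}\Bigr).$$

*Proof.* Conditions (1) and (2) give $\mathsf E|X_f|\le u/c+\varepsilon+1/\eta$ for all $f$. Each score is therefore integrable, and $\mathsf ES(\zeta)=n(\mathsf ER(\bar\rho^{\,\zeta})+\varepsilon)$. Theorem 1 and Jensen's inequality give
$$n\,\mathsf EH(\bar\rho^{\,\hat\eta})\le\eta\min_\zeta\mathsf ES(\zeta)+\log N .$$
Lemma 3(a) turns this into the first inequality.

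For the second we use Barron's (1987) telescoping argument:
$$G=\sum_{t=1}^n-\log\int e^{-\eta X_f(Z_t)}\rho_{t-1}^\eta(df)\ge\sum_{t=1}^n\int\bigl(1-e^{-\eta X_f(Z_t)}\bigr)\rho_{t-1}^\eta(df).$$
Hence $n\,\mathsf EH(\bar\rho^{\,\eta})\le\mathsf EG$. Lemma 3(a) and (6) now yield $\mathsf ER(\bar\rho^{\,\eta})\le\kappa(\mathrm{Comp}(\eta)+\varepsilon)$. Take $\zeta=\eta$ and use $\kappa\ge1$. ∎

The bound holds for every admissible grid point, so SafeBayes competes with the best one. For $\eta\le1/u$ we have $\kappa\le6/c$.

### 4.2 The final posterior

It is routine to choose among posteriors fitted to half the sample by testing them on the other half. The difficulty lies in refitting. Hypotheses with exponentially small weight at time $n/2$ can dominate at time $n$, and an average validation loss barely registers them. We therefore validate an extreme quantile, at a level set by how far the posterior subsequently moves.

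Let $n=2m$ and fix $\gamma\in(0,1)$, the posterior mass that we are willing to leave uncontrolled. For $\zeta\in\Lambda$, define the observable quantities
$$\chi_\zeta:=\int\Bigl(\frac{d\rho_n^\zeta}{d\rho_m^\zeta}\Bigr)^2d\rho_m^\zeta,\qquad Q(\zeta):=\min\Bigl\{q:\ \rho_m^\zeta\Bigl\{f:\sum_{t=m+1}^n\ell_f(Z_t)>q\Bigr\}\le\frac{\gamma^2}{2\chi_\zeta}\Bigr\},$$
with $Q(\zeta)=\infty$ if $\chi_\zeta=\infty$. *Tail validation* selects a minimizer $\tilde\eta$ of $Q$ over $\Lambda$ and returns the full-sample posterior $\rho_n^{\tilde\eta}$.

**Theorem 6 (Final Posterior Oracle Inequality).** *Let $\eta\in\Lambda$ be admissible and satisfy the overflow condition at level $h_0$. For $\delta\in(0,1)$, put*
$$K:=\max\{G,0\}+\log\frac{20N}{\delta\gamma}.$$
*With probability at least $1-\delta$, the following holds: if $68K\le nh_0$, then*
$$\rho_n^{\tilde\eta}\Bigl\{f:R(f)>\frac{545K}{\eta n}\Bigr\}\le\gamma .$$

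The rule does not depend on $\delta$, and $G$ is the same complexity that appears in the oracle bound (5). The proviso is vacuous when $h_0=\infty$.

The proof is in Appendix A. Its main point is that validation can certify arbitrarily small posterior masses without a complexity penalty. Given the first half of the sample, $\rho_m^\zeta$ conditioned on a set of bad hypotheses is a fixed distribution, however small the mass of that set. By (4), most of this conditional distribution looks bad on the second half. We combine this with two standard PAC-Bayesian devices: a reference measure fitted to part of the sample (Ambroladze et al., 2006) and a $\chi^2$ change of measure (Bégin et al., 2016).

A prior mass assumption turns Theorem 6 into a contraction theorem of the usual form.

**Corollary 7 (Adaptive Contraction).** *There is a universal constant $C$ with the following property. In the setting of Theorem 6, suppose that $r\ge\varepsilon$ satisfies*
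$$\Pi\{R\le r\}\ge e^{-\eta nr},\qquad \eta nr\ge\log\frac{40N}{\delta\gamma},\qquad C\eta r\le h_0 .$$
*Then $\rho_n^{\tilde\eta}\{R>Cr\}\le\gamma$ with probability at least $1-\delta$.*

*Proof.* Let $\Pi_r$ be $\Pi$ conditioned on $\{R\le r\}$. On this set, $H\le2\eta r\le h_0$. Jensen's inequality and Lemma 3(b) give
$$\mathsf Ee^G\le e^{\eta nr}\int(\mathsf Ee^{\eta X_f})^n\,\Pi_r(df)\le e^{17\eta nr+1}.$$
So $G\le18\eta nr$ with probability at least $1-\delta/2$. Apply Theorem 6 with $\delta/2$, for which $K\le19\eta nr$, and take $C=545\cdot19$. ∎

The following example is proved in Appendix C.

**Proposition 8 (Least Squares).** *Let $Z=(U,Y)$, $\ell_f(Z)=(Y-f(U))^2$ and $Y=f^*(U)+\xi$. Suppose that $\mathsf E[e^{\lambda\xi}\mid U]\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, and that $\|f-f^*\|_p\le D\sqrt p\,\|f-f^*\|_2$ for all $f\in\mathcal F$ and $p\ge2$. There are $a,h_0>0$, depending only on $D$, such that every $\eta\le a/\sigma^2$ is admissible with slack zero and satisfies (3) at level $h_0$.*

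This covers linear models with sub-Gaussian design, heteroscedastic noise and unbounded coefficients, including the fixed-variance form of the example of Grünwald and van Ommen (2017). The prior need not have any moments.

## 5 The limits of learning the learning rate

The proofs for this section are in Appendix B. In the first two theorems, $\Lambda$ is any finite grid, possibly depending on $n$, that contains $1$ and whose other points are at most $1/2$. The dyadic grid is an example.

First, the averaging in Theorem 5 cannot be removed.

**Theorem 9 (Inconsistency of the Final SafeBayes Posterior).** *There are a fixed distribution, class and prior, with losses in $[0,4]$, such that:*

(a) *$\eta=1/4$ is admissible with slack zero, and $G=O(\sqrt n)$;*

(b) *along a sequence of sample sizes, $\rho_n^{\hat\eta}\{f:R(f)=1\}\to1$ in probability.*

On this problem (2) holds with $(u,c)=(3,1)$, and Lemma 4(a) applies. The posterior with rate $1/4$ therefore contracts at rate $n^{-1/2}$, as does tail validation on the dyadic grid with $\gamma=1/n$.

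Second, a single observation can mislead even the averaged algorithm.

**Theorem 10 (Sensitivity to One Observation).** *For every $n\ge2$ and $p\in(0,1/2]$ there is a problem with a finite class and $\Pi\{f^*\}=1/3$ such that:*

(a) *$\eta=1/4$ is admissible with slack zero and satisfies (3) at level $1/5$;*

(b) *with probability at least $p/4$, $\bar\rho^{\,\hat\eta}$ gives mass at least $1/3$ to hypotheses with $R(f)=1$ and $H(f)\ge1/10$.*

*If $p=1/(40n)$, the $(3,1/3)$-witness condition holds. If $p=1/2$, then $L_f\le3R(f)$ for all $f$.*

Here $G\le\log3$, so by (5) the known rate suffers constant $H$-risk only with exponentially small probability. The first choice of $p$ shows that SafeBayes does so with probability at least of order $1/n$, under the assumptions of Theorem 5. Grünwald and Mehta (2020) also consider a witness threshold that grows linearly with $R(f)$. The second choice of $p$ shows that under this version SafeBayes fails to match (5) even in expectation. Theorem 6 applies in both cases.

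Finally, (5) needs no assumption on the upper tail, whereas Theorems 5 and 6 do. This difference is unavoidable.

**Theorem 11 (No Adaptation under Mixability Alone).** *For every $n$ there are a finite class, a nonnegative loss and a prior with the following property. For every rule mapping samples to distributions $\hat\rho$ on $\mathcal F$, there is a $P$ for which one of the following holds:*

(a) *$\eta=1$ is admissible with slack zero, $\mathsf EG\le2\sqrt n$, and $\mathsf EH(\hat\rho)\ge1/4$;*

(b) *$\eta=1/(8\sqrt n)$ is admissible with slack zero, $G\le\log2$, and $\mathsf EH(\hat\rho)\ge1/(30\sqrt n)$.*

In either case the rule exceeds the oracle bound (5) by a factor of order $\sqrt n$.

## 6 Weak stochastic mixability

Allowing slack in (1) gives adaptation to intermediate rates. Suppose that for some $v>0$ and $\beta\in[0,1]$,
$$\mathsf Ee^{-2\eta L_f}\le e^{2\eta\varepsilon}\quad\text{for all }f\in\mathcal F,\ \varepsilon\in(0,1],\ 0<\eta\le v\varepsilon^{1-\beta}. \tag{10}$$

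**Corollary 12.** *Assume (10), use the dyadic grid, and let $\Pi\{R\le1/n\}\ge e^{-k}$ with $\log(eN)\le k\le n$. The following hold for $n\ge n_0$, where $C$ and $n_0$ depend only on $v$ and the tail constants.*

(a) *Under (2), $\mathsf ER(\bar\rho^{\,\hat\eta})\le C(k/n)^{1/(2-\beta)}$.*

(b) *If $\sup_f\mathsf Ee^{L_f/B}\le M$, $n$ is even and $k\ge\log(40N/(\delta\gamma))$, then with probability at least $1-\delta$,*
$$\rho_n^{\tilde\eta}\Bigl\{R>C\Bigl(\frac kn\Bigr)^{1/(2-\beta)}+\frac{Ck\log n}n\Bigr\}\le\gamma .$$

*Proof.* Take $\varepsilon=(k/n)^{1/(2-\beta)}$ and $g=\ell_{f^*}-\varepsilon$. Then $\varepsilon\ge1/n$, $\varepsilon^{1-\beta}\ge n^{-1/2}$ and $k/(n\varepsilon^{1-\beta})=\varepsilon$.

For (a), let $\eta$ be the largest grid point not exceeding $\min\{1,v\varepsilon^{1-\beta}\}$. For large $n$ it exists and is within a factor of two of this value. Apply Theorem 5 with $\mathrm{Comp}(\eta)\le1/n+k/(\eta n)$.

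For (b), require in addition that $1/\eta\ge B\log(e^{1+1/B}Mn)$. Lemma 4(b) then applies with $h_0=\infty$. Use Corollary 7 with $r=\max\{\varepsilon,k/(\eta n)\}$. ∎

## 7 Discussion

SafeBayes measures how well each rate has predicted so far. Stochastic mixability prevents a bad rate from scoring well by luck, and the witness condition makes a good rate score well on average. Together they suffice for the averaged posterior. The score does not control hypotheses that are about to take over the posterior, and tail validation is designed to detect them.

Step 1 of Appendix A uses nothing about how the candidates are constructed beyond the sample split, and Step 2 concerns only the admissible candidate. Theorem 6 therefore also holds for selection among $N$ pairs of a prior and a rate. It gives an oracle inequality for choosing hyperparameters and then refitting on all the data.

Three questions remain. We do not know whether any rule makes the full-sample posterior adaptive under the witness condition alone, since polynomial tails can distort the extreme quantile that we use. We do not know whether the $\log N$ term is necessary. Lastly, our guarantees are statistical: computing $Q(\zeta)$ involves ratios of normalizing constants and a rare-event quantile, and we give no efficient algorithm for it.

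## A Proof of Theorem 6

Let $X_f^{(1)}$ and $X_f^{(2)}$ be the sums of $X_f(Z_t)$ over the first and second halves of the sample. Put
$$x=\log\frac{10N}\delta,\qquad Q^\circ(\zeta)=Q(\zeta)-\sum_{t>m}g(Z_t).$$
Then $K=\max\{G,0\}+x+\log(2/\gamma)$. The rate $\tilde\eta$ minimizes $Q^\circ$, and $Q^\circ(\zeta)$ is the corresponding quantile of $X_f^{(2)}$.

### Step 1: The score controls every final posterior

For integers $j\ge0$, let $B_j=\{f:mH(f)\ge j\}$. By (4), every $f\in B_j$ satisfies
$$\Pr\{\eta X_f^{(2)}\le j/2-x\}\le e^{-x-j/2}.$$
Condition on the first half of the sample, which determines $\rho_m^\zeta$. By Fubini's theorem and Markov's inequality, the hypotheses with $\eta X_f^{(2)}\le j/2-x$ carry more than half of the $\rho_m^\zeta$-mass of $B_j$ with probability at most $2e^{-x-j/2}$.

Sum over $j$ and $\zeta$. Outside an event of probability at most $6Ne^{-x}$,
$$\rho_m^\zeta(B_j)\le2\rho_m^\zeta\{\eta X_f^{(2)}>j/2-x\}\quad\text{for all }j\ge0,\ \zeta\in\Lambda .$$
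If $j\ge2\eta Q^\circ(\zeta)+2x$, the right side is at most $\gamma^2/\chi_\zeta$ by the definition of $Q$. The Cauchy–Schwarz inequality gives $\rho_n^\zeta(B_j)^2\le\chi_\zeta\,\rho_m^\zeta(B_j)$. Therefore
$$\rho_n^\zeta(B_j)\le\gamma\quad\text{for all }\zeta\in\Lambda\text{ and all integers }j\ge\max\{0,\,2\eta Q^\circ(\zeta)+2x\}. \tag{11}$$

### Step 2: The admissible rate has a small score

Define
$$I_1=\int e^{-\eta X_f^{(1)}-2\eta X_f^{(2)}}d\Pi,\qquad I_2=\int_{\{H\le h_0\}}e^{-\eta X_f^{(1)}+\eta X_f^{(2)}/8}d\Pi,\qquad I_3=\int_{\{H>h_0\}}e^{-\eta X_f^{(1)}}d\Pi .$$
Independence and (1) give $\mathsf EI_1\le1$ and $\mathsf EI_3\le e^{-mh_0}$. When $H(f)\le h_0$, Jensen's inequality and Lemma 3(b) give
$$\mathsf Ee^{\eta X_f/8}\le e^{H(f)+1/(8n)}.$$
The first half of the sample contributes a factor of at most $e^{-mH(f)}$, which cancels the dependence on $H(f)$. Thus $\mathsf EI_2\le e^{1/16}<2$. Outside an event of probability at most $4e^{-x}$,
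$$I_1\le e^x,\qquad I_2\le e^x,\qquad I_3\le e^{x-mh_0}.$$

Let $W=\int e^{-\eta X_f^{(1)}}d\Pi$. Then $d\rho_n^\eta/d\rho_m^\eta=We^Ge^{-\eta X_f^{(2)}}$, so $\chi_\eta=We^{2G}I_1$. For every $q$, the factor $W$ cancels in the product
$$\chi_\eta\,\rho_m^\eta\{X_f^{(2)}>q\}=e^{2G}I_1\int_{\{X_f^{(2)}>q\}}e^{-\eta X_f^{(1)}}d\Pi\le e^{2G+2x}\bigl(e^{-\eta q/8}+e^{-mh_0}\bigr).$$
Suppose that $68K\le nh_0$, so that $mh_0\ge2K$, and take $q=16K/\eta$. The right side is then at most $2e^{2G+2x-2K}\le\gamma^2/2$. Hence
$$Q^\circ(\tilde\eta)\le Q^\circ(\eta)\le16K/\eta . \tag{12}$$

### Combining the steps

The two exceptional events have total probability at most $10Ne^{-x}=\delta$. Outside them, (12) allows us to apply (11) to $\tilde\eta$ with $j=\lceil32K+2x\rceil\le34K$. Thus $\rho_n^{\tilde\eta}$ gives mass at least $1-\gamma$ to hypotheses with $H(f)<68K/n\le h_0$. For these, Lemma 3(b) gives
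$$\eta R(f)\le(544K+1)/n\le545K/n . \qquad ∎$$

## B Proofs of the converses

### B.1 Guessers

The first two constructions use many individually bad classifiers that together fit the sample, as in Grünwald and Langford (2007). Throughout B.1–B.3, $g=\ell_{f^*}\equiv1$.

Let $U$ be uniform on $[0,1]$ and let $Y$ be an independent fair bit. Let $\Gamma_M$ be the set of binary functions that are constant on each of $M$ equal subintervals. A *guesser* $f\in\Gamma_M$ has loss $4\cdot\mathbf 1\{f(U)\ne Y\}$. Its excess loss is uniform on $\{-1,3\}$, so $R(f)=1$ and
$$\mathsf Ee^{-\zeta L_f}=\varphi(\zeta):=\tfrac12(e^\zeta+e^{-3\zeta}),\qquad \varphi(1/4)<0.9,\qquad \varphi(1/2)<1<\varphi(1).$$

Let $A_M(\zeta,t)$ be the average of $\exp(-\zeta\sum_{i\le t}L_f(Z_i))$ over $\Gamma_M$. Its mean is $\varphi(\zeta)^t$. It equals $\varphi(\zeta)^t$ exactly if $U_1,\dots,U_t$ lie in distinct subintervals. For $M=n^3$, this holds for all $t\le n$ with probability at least $1-1/(2n)$.

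### B.2 Proof of Theorem 9

**The prior.** For $s\in[0,1]$, add an *abstainer* with constant loss $1+s$. The abstainer with $s=0$ is $f^*$. Let $\nu$ be the probability measure on abstainers with density proportional to $e^{-1/s}$, and put
$$J(\tau)=-\log\int e^{-\tau s}\nu(ds).$$
This function is concave, with $J(0)=0$ and $0\le J'\le1$. Moreover, $J(\tau)=2\sqrt\tau+O(\log\tau)$. Indeed, $\tau s+1/s$ is always at least $2\sqrt\tau$, and it is at most $2\sqrt\tau+1$ on $[\tau^{-1/2},\tau^{-1/2}+\tau^{-1}]$.

For integers $0=n_0<n_1<\cdots$ to be chosen, let
$$\Pi\propto\nu+\sum_{k\ge1}w_k\,\mathrm{Unif}(\Gamma_{n_k^3}),\qquad w_k=n_k\,\varphi(1)^{-n_k}e^{-J(n_k)} .$$
At rate $1$ and time $t$, the posterior odds of the $k$-th component against the abstainers are
$$O_k(t)=w_kA_{n_k^3}(1,t)e^{J(t)} .$$
They do not depend on the other $n_j$. Each component is finite, its members have excess risk $1$, and $J(t)=o(t)$. The strong law of large numbers therefore gives $\sum_tO_k(t)<\infty$ almost surely.

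We can thus choose $n_k$ recursively, so large that
$$\Pr\Bigl\{\sum_{j<k}\sum_{t\ge0}O_j(t)>\log n_k\Bigr\}\le\frac1k,\qquad w_k\sum_{t=0}^{n_{k-1}}\varphi(1)^te^{J(t)}\le2^{-k}. \tag{13}$$
In particular $\sum_kw_k\le1$, so the normalizing constant of $\Pi$ lies in $[1,2]$. Since $\varphi(1/2)<1$, the rate $1/4$ is admissible, and $G\le J(n/4)+\log2$. This proves (a).

**The score at rate one.** Let $n=n_k$. The following statements hold with probability tending to one as $k\to\infty$.

The points $U_1,\dots,U_n$ lie in distinct subintervals for the $k$-th component. Hence $O_k(t)\le n\varphi(1)^{t-n}$ for $t\le n$, and $O_k(n)=n$. By (13) and Markov's inequality, the odds of all other components, summed over $t\le n$, total at most $\log n+1$. Consequently,
$$\sum_{t<n}\rho_t^1(\text{guessers})\le\sum_{t<n}\min\{1,n\varphi(1)^{t-n}\}+\log n+1=O(\log n).$$
Conditioned on the abstainers, the posterior mean excess loss at time $t$ is $J'(t)$. Therefore
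$$S(1)\le\sum_{t<n}J'(t)+O(\log n)\le J(n)+O(\log n)=(2+o(1))\sqrt n .$$

**The other scores.** Put $W_n(\zeta)=\int\exp(-\zeta\sum_{t\le n}L_f(Z_t))\,d\Pi$. For $\zeta\le1/2$, Jensen's inequality in each round, followed by the monotonicity of power means, gives
$$S(\zeta)\ge-\zeta^{-1}\log W_n(\zeta)\ge-2\log W_n(1/2).$$
The guessers contribute at most $\varphi(1/2)^n$ to $\mathsf EW_n(1/2)$. So $W_n(1/2)\le2e^{-J(n/2)}$ with probability tending to one. On this event, all $\zeta\le1/2$ satisfy $S(\zeta)\ge(2\sqrt2-o(1))\sqrt n$.

It follows that $\hat\eta=1$ with probability tending to one. Since $O_k(n)=n$, the final posterior then gives the guessers mass at least $n/(n+1)$. ∎

### B.3 Proof of Theorem 10

Add to each observation an independent bit $b$ with $\Pr\{b=1\}=p$, and put $V=40n$. Let $f^\dagger$ have excess loss $1$ if $b=0$ and $V$ if $b=1$. Give prior mass $1/3$ to each of $f^*$, $f^\dagger$ and $\mathrm{Unif}(\Gamma_{n^3})$.

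The rate $1/4$ is admissible because $\varphi(1/2)<1$ and $L_{f^\dagger}>0$. Condition (3) holds at level $1/5$, since $H(f^\dagger)\ge1-e^{-1/4}>1/5$ and all other excess losses are at most $3$. The last two assertions of the theorem follow from $R(f^\dagger)=1-p+pV$.

Consider the event that $b_1=0$, $b_2=1$ and the $U_t$ lie in distinct subintervals. Its probability is at least $\frac34p(1-p)\ge p/4$. On this event, the guessers contribute to each round's score exactly their posterior mass, because their prediction on a fresh subinterval is uniform. In round two, $f^\dagger$ contributes
$$V\rho_1^\zeta\{f^\dagger\}=\frac V{1+e^\zeta+\cosh2\zeta}.$$
This exceeds $V/5$ for $\zeta\le1/2$ and is below $V/7$ for $\zeta=1$. At rate $1$, it contributes $1/3$ in round one and at most $Ve^{-V}\le1$ in each round after the second. All contributions are nonnegative, so
$$S(1)\le V/7+2n<V/5\le S(\zeta)\quad\text{for all }\zeta\le1/2 .$$
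Thus $\hat\eta=1$. At every time $t$, the guessers have mass at least $\varphi(1)^t/(\varphi(1)^t+2)\ge1/3$. They have $R=1$ and $H=1-\varphi(1/4)\ge1/10$. ∎

### B.4 Proof of Theorem 11

Put $q=n^{-1/2}$, $V=4/q$ and $M=5n^2$. An observation is blank with probability $1-q$. Otherwise it is a pair $(U,Y)$, with $U$ uniform on $\{1,\dots,M\}$ and $Y\in\{0,1\}$.

The hypothesis $f_0$ has constant loss $1$. Each $f\in\{0,1\}^M$ has loss $0$ on a blank and $V\mathbf 1\{f(U)\ne Y\}$ on a pair. The prior gives mass $1/2$ to $f_0$ and spreads the rest uniformly.

Under $P_\sigma$, for $\sigma\in\{0,1\}^M$, let $Y=\sigma(U)$. Then $f^*=\sigma$ has zero loss, so $\eta=1$ is admissible and $H(f_0)=1-1/e$. If the sample contains $T$ pairs, the hypotheses with zero empirical loss have prior mass at least $2^{-1-T}$. Hence $\mathsf EG\le(1+\sqrt n)\log2\le2\sqrt n$.

Under $P_0$, let $Y$ be an independent fair bit. Then $f^*=f_0$, and $G\le\log2$ at every rate. Every other hypothesis satisfies
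$$\mathsf Ee^{-\lambda L_f}\le\exp\Bigl(\lambda-\frac q2(1-e^{-\lambda V})\Bigr).$$
The right side is at most $1$ for $\lambda=q/4$ and at most $e^{-q/14}$ for $\lambda=q/8$. So $\eta=q/8$ is admissible, and $H(f)\ge q/15$ for $f\ne f_0$.

When no value of $U$ is repeated, a uniformly random $\sigma$ produces independent fair labels. The total variation distance between $P_0^n$ and the uniform mixture of the $P_\sigma^n$ is therefore at most $n^2/(2M)=1/10$.

If $\mathsf E\hat\rho\{f_0\}\le1/2$ under $P_0$, then $\mathsf EH(\hat\rho)\ge q/30$, which is (b). Otherwise $\mathsf E\hat\rho\{f_0\}\ge2/5$ under some $P_\sigma$. Then $\mathsf EH(\hat\rho)\ge\frac25(1-1/e)>1/4$, which is (a). ∎

## C Verifying the overflow condition

### C.1 Proof of Lemma 4

In case (a), the left side of (3) is zero.

In case (b), we have $\eta\le1/B$, and so
$$(e^{\eta X_f}-e)_+\le e^{\eta X_f}\mathbf 1\{X_f>1/\eta\}\le e^{X_f/B}e^{1-1/(\eta B)}\le\frac{e^{X_f/B}}{Mn}.$$
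The last expression has mean at most $1/n$.

In case (c), summing the exponential series gives
$$A:=\mathsf E\bigl(e^{\eta|X_f|}-1-\eta|X_f|\bigr)\le\frac{\eta B}{2(1-\eta B)}\,\eta\mathsf EX_f\le\frac{\eta\mathsf EX_f}4 .$$
Since $(e^w-e)_+\le2(e^{|w|}-1-|w|)$, the left side of (3) is at most $2A$. On the other hand, $H(f)\ge\eta\mathsf EX_f-A\ge3A$. ∎

### C.2 Proof of Proposition 8

Take $g=\ell_{f^*}$, and put $d=f(U)-f^*(U)$ and $r=\mathsf Ed^2=R(f)$. The constants $a_1,a_2,a_3>0$ below depend only on $D$. Since $X_f=d^2-2\xi d$,
$$\mathsf E[e^{-\lambda X_f}\mid U]\le\exp\bigl(-\lambda d^2(1-2\lambda\sigma^2)\bigr).$$
Every $\eta\le1/(4\sigma^2)$ is therefore admissible. The Paley–Zygmund inequality bounds $\Pr\{d^2\ge r/2\}$ from below in terms of $D$, so
$$H(f)\ge\mathsf E(1-e^{-\eta d^2/2})\ge a_1\min\{\eta r,1\}.$$

For $p\ge2$, Hölder's inequality gives
$$\|X_f\|_p\le\|d\|_{2p}^2+2\|\xi\|_{2p}\|d\|_{2p}\le a_2\,p\,(r+\sigma\sqrt r).$$
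Now $p^p\le e^pp!$, $(r+\sigma\sqrt r)^2\le2r(r+\sigma^2)$ and $r+\sigma\sqrt r\le2(r+\sigma^2)$. Hence the moment inequalities of Lemma 4(c) hold with $B=a_3(r+\sigma^2)$, where we may take $a_3\ge1$.

Choose $a=1/(6a_3)$ and $h_0=a_1/(6a_3)$. If $\eta\le a/\sigma^2$ and $H(f)\le h_0$, then $\eta r\le1/(6a_3)$, and so $\eta B\le1/3$. Lemma 4(c) applies. ∎
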